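\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vt}{\vartheta}
\newcommand{\Id}{\mathrm{Id}}

\title{Information curves of neuronal populations coding stimuli with both continuous and hidden dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Del Prete and Treves evaluated, for large noise and to second order in the population size, the information that $N$ neurons convey about a continuous dimension of a stimulus when a second dimension is averaged out. Here we ask which curves this information can follow in general. We allow arbitrary tuning, arbitrary firing statistics and an arbitrary hidden variable, independent of the continuous one. We assume that the neurons fire independently given both variables, with a smooth dependence on the continuous one and, at fixed hidden variable, a finite mean Fisher information $c$ per neuron and per dimension. For a standard gaussian stimulus in $d$ dimensions the answer is complete: positive numbers $I_1,\dots,I_n$ are the mean informations of the random subsamples of such a population if and only if
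\[
I_N=\frac d2\ln\Big(1+\frac{cN}{1+cN\nu_N}\Big)\qquad\text{with}\qquad \nu_1\ge\nu_2\ge\dots\ge\nu_n\ge0 .
\]
The same law characterizes the Fisher information and the optimal decoding error. The formula of information-limiting correlations, in which $\nu_N$ is constant, is therefore the extremal case of a general inequality. We describe the codes that achieve equality for the mutual information, and we find the exact range within which a measured curve can be extrapolated. For a uniformly distributed direction we prove the same monotonicity for Fisher information and decoding error, and an entropy power inequality that is sharp at high resolution.
\end{abstract}

\section*{Introduction}

How the information about a stimulus grows with the number of neurons is a basic question in population coding, because experiments sample a small part of the relevant population. Much is known when the neurons are independent given the stimulus. For discrete stimuli the information rises linearly and then saturates exponentially \cite{ST,KS,Li}. For continuous stimuli its asymptotic growth is governed by the Fisher information \cite{BN,HZ}. At any single population size the Fisher information also bounds the decoding error and the mutual information, through the inequalities of van Trees and Efroimovich \cite{vT,Ef,Aras}.

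Del Prete and Treves \cite{DT} considered movements with a continuous direction and a discrete type. They reported that, in recordings from motor areas, pooling the types roughly halves the information about direction. They also pointed out that any description of a stimulus leaves out some of its dimensions, so that an experiment always measures an \emph{averaged} information. For a model with random gains they computed this quantity to second order in $N/\sigma^2$, where $\sigma$ is the noise. The study of their model was continued in \cite{DP}.

Averaging over a hidden dimension makes the neurons correlated, and the effect of correlations on large populations has since become a central issue. Its standard description is that of information-limiting, or differential, correlations \cite{MB}: a noise of variance $\nu$, shared by all neurons, which mimics a shift of the stimulus. If each neuron would otherwise contribute an amount $c$, the linear Fisher information is
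\begin{equation}
\frac{cN}{1+cN\nu}.
\label{MB}
\end{equation}
This formula is used to extrapolate from recorded samples to whole populations \cite{Kaf}, and differential correlations are known to minimize the linear Fisher information under certain constraints on the covariance \cite{Zyl}. Yet eq.~(\ref{MB}) rests on a particular form of the covariance. A hidden dimension may act on the firing in any nonlinear way, and it may itself become decodable as neurons are added.

Which information curves can then occur? What does the information in $N$ neurons imply about a larger population? Does eq.~(\ref{MB}) mean anything outside the model from which it was derived?

We answer these questions for neurons that are independent given a continuous stimulus and an independent hidden variable, with firing distributions that are smooth in the stimulus and have finite mean Fisher information $c$. For a gaussian stimulus, every such population has the information curve of a code with differential correlations of a size-dependent strength $\nu_N\ge0$, and \emph{$\nu_N$ can only decrease with $N$} (Theorem~\ref{main}). There is no other constraint (Theorem~\ref{converse}). The bounds of Efroimovich and van Trees say that $\nu_N\ge0$; our result is that their deficit is monotone. If the mutual information gives the same finite $\nu_N$ at two sizes, the optimal estimates at those sizes really consist of the stimulus, one shared error and an average of private errors (Theorem~\ref{rigid}). The admissible curves can also be approximated, at finitely many sizes, by gaussian neurons with large noise, finitely many types and random tuning (Theorem~\ref{random}). For a uniformly distributed direction we obtain the same monotonicity for Fisher information and decoding error, and an asymptotically sharp inequality for the mutual information (Theorem~\ref{circle}).

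Our tools come from the theory of entropy power inequalities. We use the projection of score functions of Stam and Blachman \cite{Stam,Bl} (see also \cite{Zam,KY}), an average over subsets in the spirit of \cite{ABBN,MaB}, the relation between information and estimation of \cite{GSV}, and a single-crossing comparison like that of \cite{GWSV}. Those works deal mainly with sums of independent variables, whereas no additive structure is assumed here. For linear codes in gaussian noise our monotonicity reduces to Costa's concavity of the entropy power \cite{Costa,Dembo}.

\section*{The model}

The stimulus has a continuous part $\vt$ and a hidden part $s$. We take $\vt$ to be either a standard gaussian vector in $\mathbb R^d$ or a uniformly distributed angle, in which case $d=1$. The variable $s$ may be a movement type, an internal state or an upstream noise, of any dimension. Quenched variables, which are known to the observer, are collected in $\omega$. We assume that $\vt$ is independent of $(s,\omega)$. All variables take values in standard Borel spaces, information is measured in nats, and $1/0=\infty$.

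The responses of $n$ neurons follow the distribution
\begin{equation}
P(\{\eta_i\}|\vt,s,\omega)=\prod_{i=1}^n q_i(\eta_i|\vt,s,\omega).
\label{model}
\end{equation}
Each $q_i$ is a jointly measurable density, continuously differentiable in $\vt$, with respect to a $\sigma$-finite measure that may depend on $(s,\omega)$ but not on $\vt$. The score of neuron $i$ is $u_i=\nabla_\vt\ln q_i(\eta_i|\vt,s,\omega)$. Where $q_i=0$ its gradient vanishes too, and we set $u_i=0$. With the notation $\|X\|^2=\E|X|^2$, our last assumption is
\begin{equation}
0<c:=\frac1{nd}\sum_{i=1}^n\|u_i\|^2<\infty .
\label{c}
\end{equation}
The scores are centred,
\begin{equation}
\E[u_i|\vt,s,\omega]=0 .
\label{centred}
\end{equation}
To see this, integrate $\nabla_\vt q_i$ over $\eta_i$ and against a smooth compactly supported function of $\vt$. Eq.~(\ref{c}) justifies Fubini's theorem, and the result vanishes after an integration by parts because $q_i$ is normalized.

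The gaussian model of \cite{DT} is of this form. Its mean rates $\tilde\eta_i$ depend on direction through $\varepsilon^i_s\eta^0\cos^{2m}((\vt-\vt_i^0)/2)$, which gives
\[
c=\frac{(\eta^0)^2\,\E\varepsilon^2}{\sigma^2}\,\frac{m^2}{4m-1}\,\frac1{2^{4m}}\binom{4m}{2m}.
\]
So is the thresholded model of \cite{DT}, for which
\[
c=\frac1{\sigma^2}\E\big[(\partial_\vt\tilde\eta)^2\kappa(\tilde\eta/\sigma)\big],\qquad
\kappa(x)=\Phi(x)-x\phi(x)+\frac{\phi(x)^2}{\Phi(-x)} .
\]
Here $\phi$ and $\Phi$ are the standard gaussian density and distribution function, and $\kappa(0)=1/2+1/\pi$ is the renormalization factor found in that paper. A third example is a population of Poisson neurons with mean counts $s_if_i(\vt)$, where the positive gains $s_i$ have mean one and any joint distribution, as in models of modulated variability \cite{Goris}. For $d=1$ one has $c=n^{-1}\sum_i\E[f_i'^2/f_i]$, which depends on the trial-averaged tuning curves alone.

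For a subset $S$ of neurons write $\eta_S=(\eta_i)_{i\in S}$ and $u_S=\sum_{i\in S}u_i$. As in the analysis of real data, we average over all subsets of size $N$, and we denote this average by $\langle\cdot\rangle_N$. Three measures of coding accuracy are in common use. For gaussian $\vt$ they are
\begin{align}
I_N&=\big\langle I(\vt;\eta_S|\omega)\big\rangle_N &&\text{(mutual information)},\label{I}\\
D_N&=\tfrac1d\big\langle\|\vt-\E[\vt|\omega,\eta_S]\|^2\big\rangle_N &&\text{(decoding error)},\label{D}\\
F_N&=\tfrac1d\big\langle\|\E[u_S|\vt,\omega,\eta_S]\|^2\big\rangle_N &&\text{(Fisher information)}.\label{F}
\end{align}
The conditional expectation in eq.~(\ref{F}) is the score of the firing distribution averaged over $s$, and $I_N$ is the averaged information of \cite{DT}. Their \emph{specific} information, obtained at fixed type, is the special case in which $s$ is included in $\omega$.

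To compare the three measures we convert each into a precision $P_N$, and each precision into an effective shared noise $\nu_N$:
\begin{equation}
P^I_N=e^{2I_N/d}-1,\qquad P^D_N=\frac1{D_N}-1,\qquad P^F_N=F_N,\qquad\qquad \frac1{P_N}=\frac1{cN}+\nu_N .
\label{nu}
\end{equation}
If one observes $\vt$ plus independent gaussian noise of variance $v$, all three precisions equal $1/v$. Eq.~(\ref{MB}) is the case of constant $\nu_N$. Throughout, for two sizes $1\le N<M\le n$, we put
\[
\tau=\frac1{cN}-\frac1{cM}.
\]

\section*{Evaluation of the information for a gaussian stimulus}

\subsection*{The effect of subsampling}

We start from the projection argument of Stam and Blachman, in the following form.

\begin{lemma}\label{proj}
Let $U,V$ be square-integrable random vectors with $\E[U\cdot V]=0$, and suppose that $\E[U|\mathcal F]=\E[V|\mathcal F]=\ell$ for some $\sigma$-field $\mathcal F$. Then
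\[
\frac1{\|\ell\|^2}\ge\frac1{\|U\|^2}+\frac1{\|V\|^2}.
\]
If $\ell\neq0$ and equality holds, then $\ell/\|\ell\|^2=U/\|U\|^2+V/\|V\|^2$.
\end{lemma}

\begin{proof}
We may assume $\ell\ne0$. Call the right-hand side of the inequality $k$, and let $W=U/\|U\|^2+V/\|V\|^2$. Then $\|W\|^2=k$ and $\E[W|\mathcal F]=k\ell$. Hence $k^2\|\ell\|^2\le k$, with equality only if $W=k\ell$.
\end{proof}

In the classical setting the two orthogonal vectors come from two independent summands. Here the orthogonality is produced by the random choice of the subsample.

\begin{lemma}\label{sub}
Let $\mathcal G\subset\mathcal H$ be $\sigma$-fields such that the $\eta_i$ are independent given $\mathcal H$. Let $v_i$ be random vectors, measurable with respect to $(\mathcal H,\eta_i)$, with $\E[v_i|\mathcal H]=0$ and $\sum_i\|v_i\|^2=ndc$. Put
\[
v_S=\sum_{i\in S}v_i,\qquad \ell_S=\E[v_S|\mathcal G,\eta_S],\qquad J_N=\tfrac1d\big\langle\|\ell_S\|^2\big\rangle_N .
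\]
Then $J_N\le cN$, and for $N<M$
\begin{equation}
\frac1{J_N}\ge\frac1{J_M}+\tau .
\label{subineq}
\end{equation}
If $J_N>0$ and equality holds, then for all $S\subset T$ with $|S|=N$ and $|T|=M$
\begin{equation}
\frac{\ell_S}{J_N}-\frac{v_S}{cN}=\frac{\ell_T}{J_M}-\frac{v_T}{cM}.
\label{subeq}
\end{equation}
\end{lemma}

\begin{proof}
Conditional independence gives $\E[v_i|\mathcal H,\eta_S]=0$ for $i\notin S$. The $v_i$ are therefore mutually orthogonal, which implies $J_N\le cN$. It also follows that, for $S\subset T$,
\begin{equation}
\E[\ell_T|\mathcal G,\eta_S]=\E[v_T|\mathcal G,\eta_S]=\ell_S .
\label{tower}
\end{equation}
Independently of all other variables, draw $T$ uniformly among the sets of size $M$, and then $S$ uniformly among its subsets of size $N$. Norms now include the average over $(S,T)$. With $\alpha=N/M$, define
\[
U=\ell_T,\qquad V=\frac{v_S-\alpha v_T}{1-\alpha},\qquad \mathcal F=\sigma(\mathcal G,S,T,\eta_S).
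\]
By eq.~(\ref{tower}), both $U$ and $V$ have conditional expectation $\ell_S$ given $\mathcal F$. Each element of $T$ belongs to $S$ with probability $\alpha$, so the average of $V$ over $S$, with everything else fixed, is zero. Since $U$ does not depend on $S$, we have $\E[U\cdot V]=0$. Finally, by the orthogonality of the $v_i$,
\[
\|V\|^2=\frac{N(1-\alpha)^2+(M-N)\alpha^2}{(1-\alpha)^2}\,dc=\frac{dcN}{1-\alpha}=\frac d\tau .
\]
Lemma~\ref{proj} gives eq.~(\ref{subineq}). It also gives eq.~(\ref{subeq}), because $\tau V=v_S/(cN)-v_T/(cM)$.
\end{proof}

\subsection*{Interpolation between the three measures}

Since the hidden variable is arbitrary, we are free to hide part of the stimulus itself. For $0\le w\le1$ write
\[
\vt=x_w+\sqrt w\,\xi ,
\]
where $x_w$ and $\xi$ are independent centred gaussian vectors of covariance $(1-w)\Id$ and $\Id$. They are independent of $(s,\omega)$, and the responses depend on them only through $\vt$. Define
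\begin{equation}
\ell_S(w)=\E[u_S|x_w,\omega,\eta_S],\qquad J_N(w)=\tfrac1d\big\langle\|\ell_S(w)\|^2\big\rangle_N .
\label{Jw}
\end{equation}
By eq.~(\ref{centred}), Lemma~\ref{sub} applies with $v_i=u_i$, $\mathcal G=\sigma(x_w,\omega)$ and $\mathcal H=\sigma(x_w,\xi,s,\omega)$. Thus, for every $w$,
\begin{equation}
J_N(w)\le cN,\qquad \frac1{J_N(w)}\ge\frac1{J_M(w)}+\tau .
\label{inN}
\end{equation}

Next we integrate by parts. Given $(x_w,s,\omega)$, the pair $(\xi,\eta_S)$ has a density $r$ proportional to $e^{-|\xi|^2/2}\prod_{i\in S}q_i(\eta_i|x_w+\sqrt w\,\xi,s,\omega)$, and $\nabla_\xi r=(\sqrt w\,u_S-\xi)\,r$. Both $r$ and $\nabla_\xi r$ are almost surely integrable, so $\int\nabla_\xi r\,d\xi=0$ for almost every $\eta_S$. After averaging over $s$ given $(x_w,\omega,\eta_S)$, this says that for $w>0$
\begin{equation}
\ell_S(w)=\frac1{\sqrt w}\,\E[\xi|x_w,\omega,\eta_S].
\label{ibp}
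\end{equation}
Hence $w\,\ell_S(w)=\E[\vt|x_w,\omega,\eta_S]-x_w$, and
\begin{equation}
w^2\|\ell_S(w)\|^2=dw-\big\|\vt-\E[\vt|x_w,\omega,\eta_S]\big\|^2 .
\label{mmse}
\end{equation}
At the two ends of the interval we recover two of our measures:
\begin{equation}
J_N(0)=F_N,\qquad J_N(1)=1-D_N .
\label{ends}
\end{equation}

The mutual information is the integral in between. We use the identity of Guo, Shamai and Verd\'u \cite{GSV}: if $X$ is square integrable and $Y_\rho=\sqrt\rho\,X+Z$, with $Z$ an independent standard gaussian vector, then
\[
I(X;Y_\rho)=\frac12\int_0^\rho\big\|X-\E[X|Y_{\rho'}]\big\|^2d\rho' .
\]
For $X=\vt$ and $w=1/(1+\rho)$ we may take $x_w=\sqrt\rho\,Y_\rho/(1+\rho)$. Since $Y_\rho$ is independent of $(\omega,\eta_S)$ given $\vt$,
\[
I(x_w;\eta_S|\omega)=I(\vt;Y_\rho)-I(\vt;Y_\rho|\omega,\eta_S)=\frac12\int_w^1\|\ell_S(w')\|^2dw' .
\]
In the last step we applied the identity to the prior and to the posterior of $\vt$, and used eq.~(\ref{mmse}) together with $|\partial\rho/\partial w|=1/w^2$. As $w\to0$ the left-hand side tends to $I(\vt;\eta_S|\omega)$, by data processing and by lower semicontinuity of the mutual information. Therefore
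\begin{equation}
\ln(1+P^I_N)=\frac{2I_N}d=\int_0^1J_N(w)\,dw .
\label{integral}
\end{equation}

We also need to know how $J_N$ varies with $w$. For $w<w'$ realize the two decompositions together, by writing $x_w=x_{w'}+\sqrt{w'-w}\,\zeta$ with $\zeta$ standard gaussian and independent of $(x_{w'},\xi,s,\omega)$. Then $\vt=x_{w'}+\sqrt{w'}\,\xi'$, where $\sqrt{w'}\,\xi'=\sqrt{w'-w}\,\zeta+\sqrt w\,\xi$. Let $S$ be a uniformly random set of size $N$, and put
\[
U=\ell_S(w),\qquad V=\frac{\zeta}{\sqrt{w'-w}},\qquad \mathcal F=\sigma(S,x_{w'},\omega,\eta_S).
\]
Given $x_w$, the pair $(x_{w'},\zeta)$ is independent of the stimulus, the quenched variables and the responses. So $U=\E[u_S|S,x_{w'},\zeta,\omega,\eta_S]$. This shows that $\E[U|\mathcal F]=\ell_S(w')$, and that $\E[U\cdot\zeta]=\E[u_S\cdot\zeta]=0$. By gaussian regression, $V-\xi'/\sqrt{w'}$ is centred and independent of $(\xi',\mathcal F)$, so eq.~(\ref{ibp}) gives $\E[V|\mathcal F]=\ell_S(w')$ as well. Lemma~\ref{proj} now yields
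\begin{equation}
\frac1{J_N(w')}-w'\ \ge\ \frac1{J_N(w)}-w,\qquad 0\le w<w'\le1 .
\label{inw}
\end{equation}
By eq.~(\ref{ends}), this nondecreasing function of $w$ equals $1/P^F_N$ at $w=0$ and $1/P^D_N$ at $w=1$. Inserting the two resulting bounds on $J_N(w)$ in eq.~(\ref{integral}), we obtain
\begin{equation}
P^D_N\le P^I_N\le P^F_N\le cN .
\label{order}
\end{equation}

\subsection*{The law for the mutual information}

Eq.~(\ref{inN}), taken at $w=0$ and at $w=1$, already shows that $\nu^F_N$ and $\nu^D_N$ are nonincreasing. It remains to prove that $1/P^I_N\ge1/P^I_M+\tau$. If $I_M=0$ then $I_N=0$ and this is trivial. Otherwise put
\[
b=\frac1{P^I_M}\in(0,\infty),\qquad K(w)=\frac1{w+b},\qquad \psi(y)=\frac y{1+\tau y}.
\]
By eq.~(\ref{integral}), $K$ and $J_M$ have the same integral over $[0,1]$. By eq.~(\ref{inw}) they cross at most once: there is a $w_0\in[0,1]$ such that $J_M\ge K$ for $w<w_0$ and $J_M\le K$ for $w>w_0$. The function $\psi$ is strictly concave and $K$ is decreasing, so $\psi'(K(w))$ increases with $w$. Hence
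\begin{equation}
\int_0^1\big[\psi(J_M)-\psi(K)\big]dw\le\int_0^1\psi'(K)(J_M-K)\,dw
=\int_0^1\big[\psi'(K)-\psi'(K(w_0))\big](J_M-K)\,dw\le0 .
\label{cross}
\end{equation}
Eq.~(\ref{inN}) says that $J_N\le\psi(J_M)$, and therefore
\begin{equation}
\ln(1+P^I_N)\le\int_0^1\psi(J_M)\,dw\le\int_0^1\frac{dw}{w+b+\tau}=\ln\Big(1+\frac1{b+\tau}\Big).
\label{chain}
\end{equation}
This is the required inequality. Together with eq.~(\ref{order}) it proves our main result.

\begin{theorem}\label{main}
Let $\vt$ be standard gaussian, and let the population satisfy the assumptions of the model, eqs.~(\ref{model}) and (\ref{c}). Then each of the three sequences $\nu^I_N$, $\nu^D_N$, $\nu^F_N$ is nonincreasing in $N$, and $\nu^D_N\ge\nu^I_N\ge\nu^F_N\ge0$. In particular, for all $1\le N<M\le n$,
\begin{equation}
\frac1{e^{2I_N/d}-1}-\frac1{cN}\ \ge\ \frac1{e^{2I_M/d}-1}-\frac1{cM}\ \ge\ 0 .
\label{law}
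\end{equation}
\end{theorem}

The inequalities remain true if $c$ is replaced by any upper bound $c'$, since this adds to $\nu_N$ the nonincreasing sequence $(1/c-1/c')/N$. Note also that a scalar stimulus with a positive density on an interval becomes gaussian after a monotone change of coordinate, which does not affect $I_N$. The smoothness assumption and the value of $c$ then refer to the new coordinate.

\subsection*{The case of equality}

Suppose that $\nu^I_N=\nu^I_M=\nu<\infty$ for two sizes $N<M$. Then equality holds throughout eqs.~(\ref{cross}) and (\ref{chain}). By the strict concavity of $\psi$, we have $J_M=K$ and $J_N=\psi(K)$ for almost every $w$.

These identities extend to $w=1$, because the error in eq.~(\ref{mmse}) is continuous there. Indeed, for a square-integrable $X$ the likelihood factor $e^{\sqrt\rho\,y\cdot X-\rho|X|^2/2}$ is at most $e^{|y|^2/2}$. Dominated convergence gives $\E[X|Y_\rho]\to\E X$ almost surely as $\rho\to0$, and by Fatou's lemma the error tends to its upper bound $\|X-\E X\|^2$. We apply this to the posterior of $\vt$. It follows that $P^D=P^I$ at both sizes.

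Write $\hat\vt_S=\E[\vt|\omega,\eta_S]=\ell_S(1)$ and $Y_S=\hat\vt_S/(1-D_{|S|})$. We now have equality in Lemma~\ref{sub} at $w=1$, so that
\[
Y_S-\frac{u_S}{cN}=Y_T-\frac{u_T}{cM}\qquad\text{whenever } S\subset T,\ |S|=N,\ |T|=M .
\]
The inclusion graph between sets of size $N$ and sets of size $M$ is connected. All these vectors are thus equal to a single one, which we call $\vt+z$. Every neuron is omitted by some $S$, so $z$ does not change when any one response is resampled given $(\vt,s,\omega)$. Resampling the responses one after another shows that $z$ is a function of $(\vt,s,\omega)$ alone.

Finally, let $k$ be $N$ or $M$. The mean Kullback--Leibler divergence of the posterior of $\vt$ from the gaussian law with mean $\hat\vt_S$ and covariance $D_k\Id$, averaged over sets of size $k$, is $I_k+\frac d2\ln D_k$. This vanishes because $P^D_k=P^I_k$. Hence $\vt-\hat\vt_S$ is gaussian and independent of $(\omega,\eta_S)$, and characteristic functions show that $\hat\vt_S$ is gaussian with covariance $(1-D_k)\Id$. The pair $(\vt,Y_S-\vt)$ is then jointly gaussian and uncorrelated, and $Y_S-\vt$ has variance $D_k/(1-D_k)=\nu+1/(ck)$ per coordinate. By monotonicity, the same argument applies with $N$ replaced by any size between $N$ and $M$. We have proved the following.

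\begin{theorem}\label{rigid}
In the setting of Theorem~\ref{main}, suppose that $\nu^I_N=\nu^I_M=\nu<\infty$ for some $N<M$. Then there is a vector $z=z(\vt,s,\omega)$ such that, for every set $S$ with $N\le|S|\le M$,
\[
Y_S=\vt+z+\frac1{c|S|}\sum_{i\in S}u_i
\]
is a function of $(\omega,\eta_S)$ that determines the posterior of $\vt$. Its error $Y_S-\vt$ is centred gaussian, independent of $\vt$, with covariance $(\nu+1/(c|S|))\Id$.
\end{theorem}

\section*{Populations with a prescribed information curve}

\subsection*{An exact construction}

Fix $c>0$ and finite numbers $\nu_1\ge\dots\ge\nu_n\ge0$, and put $\nu_{n+1}=0$. We build a population whose shared noise is disclosed step by step as neurons are added. Let $z_1,\dots,z_n$ be independent centred gaussian vectors, with $z_k$ of covariance $(\nu_k-\nu_{k+1})\Id$, and let $z=\sum_kz_k$.

We distribute each $z_k$ with $k<n$ among the neurons by Shamir's secret sharing \cite{Sh}. Choose a prime $Q>n$ and encode $z_k$, by a Borel injection, as a sequence of digits modulo $Q$. For each digit draw a polynomial of degree at most $k$ whose constant term is that digit and whose other coefficients are independent and uniform. The shares of neuron $i$ are the values of all these polynomials at $i$. By Lagrange interpolation, any $k+1$ neurons determine $z_k$, while the corresponding shares of any $k$ or fewer neurons are independent of $z_k$.

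Let $s$ consist of all the $z_k$ and all the polynomials, and let
\[
\eta_i=\big(\vt+z+g_i/\sqrt c,\ \text{shares of neuron } i\big),
\]
with independent standard gaussian vectors $g_i$. This has the form (\ref{model}), with $u_i=\sqrt c\,g_i$, so its constant is $c$.

The shares of $N$ neurons determine $z_1,\dots,z_{N-1}$, and they are independent of $\vt$, of $z_N,\dots,z_n$ and of the $g_i$. Subtract the known terms from the first components of the responses and average over the $N$ neurons. The result is a sufficient statistic, equal to $\vt$ plus independent gaussian noise of variance $\nu_N+1/(cN)$. Thus Theorem~\ref{main} has an exact converse.

\begin{theorem}\label{converse}
Let $\vt$ be standard gaussian. For every $c>0$ and all finite $\nu_1\ge\dots\ge\nu_n\ge0$ there is a population of the form (\ref{model}), with constant $c$, for which $\nu^I_N=\nu^D_N=\nu^F_N=\nu_N$ for every $N$. Consequently, positive numbers $I_1,\dots,I_n$ form the information curve of such a population if and only if $(e^{2I_N/d}-1)^{-1}-(cN)^{-1}$ is nonnegative and nonincreasing.
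\end{theorem}

\subsection*{Large $\sigma$ limit with random tuning}

The construction above uses noiseless shares, and one might suspect that noisy neurons obey further constraints. For large noise, however, a random assignment of rates to types does the same job. Consider scalar responses
\begin{equation}
\eta_i=\vt+z(s)+\sum_{j=1}^ka_j\,\varepsilon^i_{j,s_j}+\sigma g_i .
\label{randommodel}
\end{equation}
Here the type $s=(s_1,\dots,s_k)$ is uniform on $\{1,\dots,p\}^k$, the quenched variables $\varepsilon^i_{j,a}$ are independent uniform signs, and the $g_i$ are standard gaussian. The constant is $c=1/\sigma^2$. For large $p$, each $s_j$ becomes decodable abruptly at a population size set by $a_j$. The details are given in the appendix, and they lead to the following result.

\begin{theorem}\label{random}
Let $\vt$ be a standard gaussian scalar. Fix $0<t_1<\dots<t_k$, finite numbers $\nu^{(1)}\ge\dots\ge\nu^{(k)}\ge0$ and $\delta>0$. One can choose $p$, the function $z$ and the amplitudes $a_j$ in eq.~(\ref{randommodel}), independently of $\sigma$, so that for all sufficiently large $\sigma$
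\[
\Big|I_{\lfloor t_l\sigma^2\rfloor}-\frac12\ln\Big(1+\frac{t_l}{1+t_l\nu^{(l)}}\Big)\Big|<\delta,\qquad l=1,\dots,k .
\]
\end{theorem}

\section*{Beyond the gaussian stimulus: the coding of a direction}

We now let $\vt$ be a uniformly distributed angle, as in \cite{DT}. We keep the definitions of $I_N$ and $F_N$, measure the decoding error on the unit circle,
\[
D_N=\big\langle\|e^{\mathrm i\vt}-\E[e^{\mathrm i\vt}|\omega,\eta_S]\|^2\big\rangle_N ,
\]
and define $\nu^D_N$ and $\nu^F_N$ by eq.~(\ref{nu}).

Lemma~\ref{sub} does not involve the distribution of $\vt$, so $\nu^F_N$ is again nonnegative and nonincreasing. For the decoding error take $v_j=\mathrm i\,e^{\mathrm i\vt}u_j$, regarded as vectors in the plane, and $\mathcal G=\sigma(\omega)$, $\mathcal H=\sigma(\vt,s,\omega)$. The derivative of $e^{\mathrm i\vt}\prod_{j\in S}q_j$ integrates to zero around the circle, which gives
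\[
\E[v_S|\omega,\eta_S]=\E[e^{\mathrm i\vt}|\omega,\eta_S].
\]
Thus $J_N=1-D_N$ in Lemma~\ref{sub}, and $\nu^D_N=1/J_N-1-1/(cN)$ is nonincreasing. It is nonnegative by Lemma~\ref{proj}, applied to $U=e^{\mathrm i\vt}$ and $V=v_S$ with $S$ random.

For the mutual information we need a bound on the entropy $h(f)$ of a smooth positive density $f$ on the circle, in terms of $J(f)=\int f'^2/f$. Let $x$ have density $f$. Let $\beta$ be independent of $x$, with density $\cos^2(\beta/2)/\pi$ on $(-\pi,\pi)$, and let $a=x+\beta$ modulo $2\pi$. Given $a$, the angle $x$ lifts to the interval $(a-\pi,a+\pi)$, with a density proportional to $f(x)\cos^2((a-x)/2)$. Extended by zero, this is a continuously differentiable density on the line. Its Fisher information has mean
\[
\E\big[(f'(x)/f(x)+\tan(\beta/2))^2\big]=J(f)+1 .
\]
On the line, Stam's inequality \cite{Stam} states that $h\ge\frac12\ln(2\pi e/J)$. Since conditioning reduces entropy, Jensen's inequality gives
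\begin{equation}
2\,[\ln2\pi-h(f)]\le\ln\big[\gamma\,(1+J(f))\big],\qquad \gamma=\frac{2\pi}e .
\label{circstam}
\end{equation}

For $0\le w<\infty$ write $\vt=x_w+\sqrt w\,\xi$ modulo $2\pi$, where $x_w$ is uniform and $\xi$ is an independent standard gaussian. Define $J_N(w)$ by eq.~(\ref{Jw}). Eqs.~(\ref{inN}) and (\ref{ibp}) hold with the same proofs. Now $\xi$ is independent of $\vt$, so the posterior density $f_w$ of $x_w$ is obtained from that of $\vt$ by the heat flow $\partial_wf_w=f_w''/2$. By eq.~(\ref{ibp}) its score is $\ell_S(w)$, so $J_N(w)$ is the mean of $J(f_w)$.

Let $y_N(w)=2\langle I(x_w;\eta_S|\omega)\rangle_N$, which is the mean of $2[\ln2\pi-h(f_w)]$. It decreases from $2I_N$ at $w=0$ to zero at infinity. De Bruijn's identity $\partial_wh(f_w)=J(f_w)/2$ gives $y_N'=-J_N$. From eq.~(\ref{circstam}) and Jensen's inequality,
\begin{equation}
J_N(w)\ge\big(e^{y_N(w)}/\gamma-1\big)_+ .
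\label{Jy}
\end{equation}
Using eq.~(\ref{inN}), then eq.~(\ref{Jy}) at size $M$, and taking $y=y_M(w)$ as the variable of integration, we find
\[
2I_N\le\int_0^\infty\frac{J_M(w)}{1+\tau J_M(w)}\,dw\le\int_0^{2I_M}\frac{dy}{1+\tau(e^y/\gamma-1)_+}.
\]
Introduce the entropy power of the posterior, which is a squared angular resolution:
\[
\Delta_N=\gamma\,e^{-2I_N}.
\]
If $\Delta_M\le1$ and $\tau<1$, the substitution $x=\gamma e^{-y}$ shows that the last integral equals
\[
\ln\gamma+\int_{\Delta_M}^1\frac{dx}{\tau+(1-\tau)x}=\ln\gamma-\frac{\ln[\tau+(1-\tau)\Delta_M]}{1-\tau}.
\]
We collect the three results.

\begin{theorem}\label{circle}
Let $\vt$ be a uniformly distributed angle, and let the population satisfy the assumptions of the model. Then $\nu^F_N$ and $\nu^D_N$ are nonnegative and nonincreasing. If $N<M$, $\tau<1$ and $\Delta_M\le1$, then
\begin{equation}
\Delta_N^{1-\tau}\ \ge\ \tau+(1-\tau)\,\Delta_M .
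\label{circlaw}
\end{equation}
\end{theorem}

This applies to both models of \cite{DT}, without any expansion in the noise or in the population size.

Eq.~(\ref{circlaw}) is sharp at high resolution. Take $\eta_j=e^{\mathrm i(\vt+z)}+g_j/\sqrt c$, with standard planar gaussian noises $g_j$ and a hidden gaussian shift $z$ of variance $a/c$, and let $c\to\infty$. Decoding by the angle of $\sum_j\eta_j$ gives $\limsup c\Delta_N\le a+1/N$, since the entropy power is at most the mean squared error. Conversely, eq.~(\ref{Jy}) and $J_N(w)\le F_N$ give $\Delta_N\ge1/(1+F_N)$. Integration by parts in $z$ and Lemma~\ref{proj}, with $U=u_S$ and $V=cz/a$, give $c/F_N\ge a+1/N$. Thus $c\Delta_N\to a+1/N$ for every $N$, and the ratio of the two sides of eq.~(\ref{circlaw}) tends to one.

\section*{Information loss and extrapolation to larger populations}

We return to a gaussian stimulus and draw some consequences.

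\paragraph{The loss due to averaging.}
In the populations of Theorem~\ref{converse} the specific information is $\frac d2\ln(1+cN)$. The decreasing sequence $\nu_N=\sqrt{1+cN}/(cN)$ gives $I_N=\frac d4\ln(1+cN)$. A loss of one half, like the one reported in \cite{DT}, can therefore hold exactly at every size $N\le n$.

\paragraph{The range of extrapolation.}
Suppose that $c$ is known and that positive values $I_1,\dots,I_N$ have been measured. By Theorems~\ref{main} and~\ref{converse}, the values of $I_M$ compatible with these data, for $M>N$, fill exactly the interval
\begin{equation}
\frac d2\ln\Big(1+\frac{cM}{1+cM\nu^I_N}\Big)\ \le\ I_M\ \le\ \frac d2\ln(1+cM).
\label{range}
\end{equation}
Continuing the curve by eq.~(\ref{MB}) from its last point always gives a lower bound, and the best possible one. The measured curve never improves the upper bound. Together with $c$, it can certify that a larger population carries much information, but it cannot certify that the information saturates.

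\paragraph{The approach to a ceiling.}
Consider an unlimited supply of statistically identical neurons, and suppose that $I_N$ tends to a finite limit $I_\infty>0$. Put $P=e^{2I_\infty/d}-1$. Letting $M\to\infty$ in eq.~(\ref{law}) gives $1/P^I_N\ge1/(cN)+1/P$, that is,
\begin{equation}
I_\infty-I_N\ \ge\ \frac d2\ln\Big(1+\frac{P^2}{P+(1+P)\,cN}\Big).
\end{equation}
Among all codes with the same $c$ and the same ceiling, gaussian differential correlations carry the most information at every $N$. In particular, the gap to the ceiling is at least of order $1/N$. The exponential saturation found for discrete stimuli \cite{KS,Li}, and built into the phenomenological curve of \cite{RTT}, is impossible here.

\paragraph{Linear Fisher information.}
Let $f'\neq0$ be the vector of tuning slopes of any population, and let $\Sigma$ be its noise covariance, assumed positive definite. Choose private variances $\sigma_i^2>0$ such that $\Sigma-\mathrm{diag}(\sigma_i^2)$ is positive semidefinite. Apply Theorem~\ref{main} to $\eta_i=f_i'\vt+s_i+\sigma_ig_i$, where $s$ is gaussian with this difference as its covariance. We find that
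\[
\Big\langle f_S'^{\,T}\,\Sigma_S^{-1}f_S'\Big\rangle_N^{-1}-\frac1{cN}\quad\text{is nonincreasing},\qquad c=\frac1n\sum_i\frac{f_i'^2}{\sigma_i^2},
\]
where $\Sigma_S$ is the covariance of the neurons in $S$. This statement involves only $f'$ and $\Sigma$. It therefore holds for the linear Fisher information used in \cite{MB,Kaf}, whatever the higher moments of the responses.

\section*{Discussion}

We have studied the information about a continuous dimension of a stimulus when the other dimensions are averaged out. For a gaussian stimulus, and within the model of eqs.~(\ref{model}) and (\ref{c}), the possible curves are described by one rule: hidden dimensions have the effect of a shared noise whose strength decreases, in an otherwise arbitrary way, as neurons are added. The rule is the same for mutual information, decoding error and Fisher information. For a direction it holds exactly for the last two, and in the form of eq.~(\ref{circlaw}) for the first.

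Several points should be kept in mind in a comparison with data:
\begin{itemize}
\item The constant $c$ is the Fisher information at \emph{fixed} hidden variable, and in general it exceeds the initial slope of the measured precision. It must be computed, or bounded from above, using the private noise of the cells. A value obtained by fitting eq.~(\ref{MB}) freely need not be such a bound.
\item The average over subsamples is essential. If $\eta_1=\vt+g_1$ and $\eta_2=\vt+s+g_2$, with $s$ gaussian of large variance, then adding the neurons in this fixed order raises $\nu$ from $0$ to nearly $1/2$.
\item The hidden variable must be independent of the continuous one. A dependent variable is covered if it can be written as a smooth function of $\vt$ and of an independent variable, and $c$ must then include this dependence.
\item The populations of Theorems~\ref{converse} and~\ref{random} show that no further law follows from our assumptions. They are not proposed as models of cortex, and more specific assumptions could narrow the interval (\ref{range}).
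\end{itemize}

Two problems remain open. For a direction at coarse resolution we have not determined the exact set of mutual information curves. We have also described the averaged information on its own, and the joint range of the averaged, specific and full informations of \cite{DT} is still to be found.

\appendix
\section{Detailed evaluation of the large $\sigma$ limit}

We prove Theorem~\ref{random}. Put $\nu^{(k+1)}=0$, and choose thresholds $t_j^*$ with $t_j<t_j^*<t_{j+1}$, where $t_{k+1}=\infty$. For each $L$ choose numbers $\zeta_1,\dots,\zeta_L$ whose uniform distribution tends to the standard gaussian law, in quadratic Wasserstein distance, as $L\to\infty$. Let $p$ be a multiple of $L$, let $r_j\in\{1,\dots,L\}$ be the residue of $s_j$ modulo $L$, and set
\[
z(s)=\sum_{j=1}^k\sqrt{\nu^{(j)}-\nu^{(j+1)}}\;\zeta_{r_j},\qquad a_j^2=\frac{2\ln p}{t_j^*}.
\]
Fix $t=t_l$ and $N=\lfloor t\sigma^2\rfloor$. It is enough to compute the limit of $I_N$ as $\sigma\to\infty$, then $p\to\infty$, then $L\to\infty$.

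\paragraph{The limit $\sigma\to\infty$.}
Let $e_1,\dots,e_p$ be the coordinate vectors of $\mathbb R^p$. Eq.~(\ref{randommodel}) can be written as $\eta_i=b_i\cdot X+\sigma g_i$, with
\[
X=(\vt+z,\ a_1e_{s_1},\dots,a_ke_{s_k}),\qquad b_i=\big(1,(\varepsilon^i_{j,a})_{j,a}\big).
\]
At fixed quenched variables, the information about $\vt$ depends only on the matrix $B=\sigma^{-2}\sum_{i\le N}b_ib_i^T$. It is increasing in $B$, by data processing. It is continuous along multiples of the identity, by the identity of \cite{GSV} applied to $X$ and to $X$ given $\vt$. It is at most the specific information, and hence at most $\frac12\ln(1+t)$.

By the law of large numbers $B\to t\,\Id$ in probability. So $I_N$ tends to the information about $\vt$ in the observations
\[
Y_0=\vt+z+G_0/\sqrt t,\qquad Y_j=\sqrt t\,a_je_{s_j}+G_j\quad(1\le j\le k),
\]
where the $G_j$ are independent standard gaussian noises. Since $Y_1,\dots,Y_k$ are independent of $\vt$, this information equals $\E\Psi(\mu)$. Here $\mu$ is the posterior law of $z$ given $Y_1,\dots,Y_k$, and
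\[
\Psi(\mu)=h(\vt+z'+G_0/\sqrt t)-h(z'+G_0/\sqrt t),
\]
with $z'$ an independent variable of law $\mu$. The functional $\Psi$ is bounded and invariant under translations. It is continuous in quadratic Wasserstein distance, because the entropy of a variable plus independent gaussian noise has this property \cite{WV}.

\paragraph{The limit $p\to\infty$.}
The posterior of $(r_1,\dots,r_k)$ is a product over $j$. Fix $j$, and put $\beta=t/t_j^*$ and $A=\sqrt t\,a_j=\sqrt{2\beta\ln p}$.

If $j<l$ then $\beta>1$. The maximum of $p$ standard gaussians is below $\sqrt{2\ln p}$ with probability tending to one, so the largest coordinate of $Y_j$ identifies $s_j$. The posterior of $r_j$ therefore concentrates on a single value.

If $j\ge l$ then $\beta<1$, which corresponds to the high temperature phase of the random energy model \cite{Der}. The posterior probability that $r_j=r$ is proportional to
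\[
W_r=\frac Lp\sum_{a\equiv r\ (\mathrm{mod}\ L)}e^{AY_{j,a}-A^2/2}.
\]
The term $a=s_j$ equals $Lp^{\beta-1}e^{AG}$, with $G$ standard gaussian, and tends to zero in probability. The other exponentials are independent and have mean one. Choose $\epsilon>0$ with $\beta(1+2\epsilon)<1$, and discard the terms with $Y_{j,a}>(1+\epsilon)A$. The discarded part has mean at most $\Phi(-\epsilon A)$, which tends to zero. Each remaining exponential is at most $p^{\beta(1+2\epsilon)}$, so the remaining part has variance at most $Lp^{\beta(1+2\epsilon)-1}$, which also tends to zero. Hence $W_r\to1$ in probability for each $r$, and the posterior of $r_j$ tends to the uniform distribution.

On the finite-dimensional simplex of posteriors of $(r_1,\dots,r_k)$, the functional $\Psi$ is uniformly continuous. By translation invariance, $\E\Psi(\mu)$ therefore tends to the value of $\Psi$ at the law of $\sum_{j\ge l}\sqrt{\nu^{(j)}-\nu^{(j+1)}}\,\zeta_{r_j}$.

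\paragraph{The limit $L\to\infty$.}
This law tends to a centred gaussian law of variance $\nu^{(l)}$, at which
\[
\Psi=\frac12\ln\Big(1+\frac1{\nu^{(l)}+1/t}\Big).
\]
This is the value stated in Theorem~\ref{random}. \qed

\end{document}
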